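\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\def\R{\mathbb{R}}
\def\K{\mathcal{K}}
\def\J{\mathbb{J}}
\def\eps{\varepsilon}
\def\meas{\operatorname{meas}}

\begin{document}

\title{Optimality Conditions for Free-Time Multi-Burn Elliptic Transfers That Are Uniform in the Number of Revolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second-order tests certify a fuel-optimal extremal in a neighbourhood of unknown size, which may shrink as the burns multiply. We study free-time, variable-mass transfers through elliptic orbits, with a thrust small enough for the true longitude to increase. First, no-fold conditions and a terminal condition are shown to give optimality in a tube of orbital elements. Its radius depends on bounds for the extremal, its switching function and its Jacobi fields, but not on the number of burns or revolutions. Second, for a fixed final longitude and a small thrust $\eps$, the test is reduced to the averaged problem, provided that the primer vector does not vanish on burns and that arcs appear and disappear nondegenerately. If the averaged second variation is positive definite, every exact extremal starting near the averaged one is optimal up to $O(\eps^4)$ in a tube independent of $\eps$. It is strictly optimal there unless its initial point lies in a set of measure $O(\eps)$. Both conclusions extend to a compact region in which the averaged trajectory is the unique optimum. If the averaged second variation has a negative direction and the linearized averaged system is controllable to the target, these extremals are not locally optimal.
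\end{abstract}

\section*{Nomenclature}
\noindent\begin{tabular}{@{}lcl@{}}
$a$, $l$, $m$ &=& orbital elements, true longitude, mass\\
$x$, $p$, $z$ &=& slow state $(a,m)$, costate $(p_a,p_m)$, and $(x,p)$\\
$\eps$ &=& maximum magnitude of thrust\\
$s$, $S$ &=& slow longitude $\eps(l-l_0)$ and its final value\\
$\rho$, $e$ &=& throttle and thrust direction\\
$\sigma$, $\psi$ &=& exact and averaged switching functions\\
$X$, $Y$, $P$ &=& Jacobi matrices and $YX^{-1}$\\
$\bar{\ }$, $\hat{\ }$ &=& reference extremal, averaged extremal\\
$'$ &=& derivative with respect to $s$
\end{tabular}

\section{Introduction}

A low-thrust transfer may contain hundreds of burn arcs. The Pontryagin Maximum Principle (PMP) supplies candidates, and second-order conditions are needed to decide whether they are optimal. For the free-time fuel-optimal problem, the main theorem of Chen \cite[Theorem 2]{Chen} asserts strict strong-local optimality of an extremal with regular switchings, under two no-fold conditions on a determinant and one condition on the target.

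No-fold conditions for broken extremals are due to Noble and Sch\"attler \cite{NS}, and were put in determinant form by Chen, Caillau and Chitour \cite{CCC}. The corresponding quadratic forms and Riccati equations with jumps are treated in \cite{OL,OM}. Recently Agrachev and Motta \cite{AM} proved necessary and sufficient conjugate point conditions for general piecewise regular extremals with free final time. These sufficiency theorems concern a single extremal and do not estimate the neighbourhood in which it is optimal. As the thrust tends to zero, the number of switchings tends to infinity. Moreover, some switchings become nearly degenerate wherever the number of burns per revolution changes.

Averaging is the usual tool in this limit \cite{GE,BCD,BP}. The averaged minimum-fuel flow and its variational equations are computed in \cite{LR}. The rigorous results known to us give convergence or near-optimality \cite{Cha,BP,GR}. The closest is that of Chaplais \cite{Cha}, who proved for smooth problems that the averaged control is optimal up to second order. They do not decide whether an exact bang-bang extremal is a minimizer.

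This paper improves the main theorem of \cite{Chen} in the following ways. Throughout, the orbits are elliptic, the true longitude increases, the final mass is free, and the primer vector does not vanish on burns.
\begin{enumerate}
\item The determinant of \cite{Chen} vanishes identically when the mass varies (Proposition \ref{P:zero}), so it has to be replaced. For a fixed final longitude, our replacement conditions are equivalent to positivity of the second variation (Proposition \ref{P:equiv}).
\item These conditions give quadratic growth in a tube whose radius depends only on stated bounds, and not on the number of burns or revolutions (Theorem \ref{T:1}). Degenerate switchings are allowed at the price of an explicit defect. No restriction is put on the flight time of a competitor.
\item For a fixed final longitude and small thrust, the conditions on all the switchings are replaced by one Jacobi test on the averaged extremal, even if arcs appear and disappear, provided they do so nondegenerately (Theorem \ref{T:2}). The test gives exact optimality outside a set of initial points of measure $O(\eps)$. The optimality is global in a compact region if the averaged trajectory is the unique optimum there. Under a controllability assumption the test is also necessary, apart from the semidefinite case.
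\end{enumerate}
For one extremal with regular switchings, local optimality without a radius follows from the known theory \cite{OM,AM}. The new results are the uniform estimate and, above all, Theorem \ref{T:2}. The proofs borrow the completion of squares from \cite{OL}, the penalization of the initial point from \cite{Hes,CCC}, and the use of sublevel sets of the switching function from \cite{CWW}.

The problem is formulated in Sect.~\ref{S:2}. The uniform conditions are established in Sect.~\ref{S:3} and the averaged ones in Sect.~\ref{S:4}. Sect.~\ref{S:5} describes the test and gives globally optimal transfers with arbitrarily many burns.

\section{Optimal control problem}\label{S:2}

\subsection{Dynamics}

Let $(a,l)\in\R^5\times\R$ be the modified equinoctial elements. The true longitude $l$ is not reduced modulo $2\pi$. With the thrust $u\in\R^3$ expressed in the orbital frame, the Gauss equations are
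\begin{equation}\label{E:gauss}
\dot a=\frac{B(l,a)u}{m},\qquad \dot l=\omega(l,a)+\frac{b(l,a)u}{m},\qquad \dot m=-\beta|u|,\qquad |u|\le\eps .
\end{equation}
Here $\beta>0$. On elliptic orbits, $B$, $b$ and $\omega>0$ are smooth and $2\pi$-periodic in $l$.

Fix a compact set $\K$ of states $x=(a,m)$ with elliptic orbit and with mass above the dry mass. Fix $\eps_\K>0$ such that $\eps_\K|b|/m\le\omega/2$ on $\K$, and let $0<\eps\le\eps_\K$. This restriction is mild: on the initial orbit of the examples of \cite{Chen} one has $\eps|b|/(m\omega)<0.01$.

In $\K$ we can use $s=\eps(l-l_0)$ as the independent variable, and we write $l(s)=l_0+s/\eps$. Put $u=\eps re$ with $r\in[0,1]$ and $e\in\mathbb S^2$. The map $r\mapsto\rho=r(\omega+\eps be/m)/(\omega+\eps rbe/m)$ is an increasing bijection of $[0,1]$. It turns \eqref{E:gauss} into
\begin{equation}\label{E:sys}
x'=\rho F(l(s),x,e),\qquad F=F^0\begin{pmatrix}Be/m\\-\beta\end{pmatrix},\qquad F^0=\frac1{\omega+\eps be/m}.
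\end{equation}
No approximation has been made. The derivatives of $F$ in $(l,x,e)$ are bounded uniformly in $\eps$.

\subsection{Fuel-optimal problem}

\begin{definition}
Given $(l_0,x_0)$ and a smooth vector function $\phi(l,a)$, a trajectory is admissible if it starts at $(l_0,x_0)$ and ends, at a free final time, on $\{\phi=0\}$. The fuel-optimal problem is to maximize the final mass $m_f$. The longitude is called fixed if one of the equations $\phi=0$ is $l=l_f$. In that case the transfer ends when $l$ first reaches $l_f$.
\end{definition}

\subsubsection{Hamiltonian system}

Let $h=pF$ and $\Phi(l,z)=\max_{|e|=1}h$. Then $\Phi$ is the unique solution of
\[
|q|=\beta p_m+\omega\Phi,\qquad q=(p_aB-\eps\Phi b)/m .
\]
Indeed, the left side minus the right side decreases in $\Phi$ at a rate of at least $\omega/2$, and the solution satisfies
\begin{equation}\label{E:gap}
\Phi-h(e)=F^0(e)(|q|-qe)=\tfrac12F^0(e)\,|q|\,|e-\bar e|^2,\qquad \bar e=q^T/|q| .
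\end{equation}
The vector $q$ is the primer vector divided by the mass. Where $q=0$, the unit vector $\bar e$ is arbitrary. The function $\Phi$ is locally Lipschitz in $(l,z,\eps)$, and smooth where $q\neq0$.

\subsubsection{Necessary conditions}

Put $\sigma(s)=\Phi(l(s),\bar z(s))$. The PMP for \eqref{E:sys} gives
\begin{equation}\label{E:ham}
\bar z'=\bar\rho\,\J\nabla\Phi,\qquad \bar\rho=1\text{ if }\sigma>0,\qquad\bar\rho=0\text{ if }\sigma<0 .
\end{equation}
Here $\J$ is the symplectic matrix and $\nabla\Phi$ is the gradient in $z$, so that $\J\nabla\Phi=(F,-h_x)$ at $e=\bar e$. A solution on $[0,S]$ with $\bar x\in\K$ is called an extremal if it is admissible and
\begin{equation}\label{E:trans}
\big(-\eps\max(\sigma(S),0),\ \bar p(S)\big)=\lambda\nabla\phi+\lambda_0\nabla m,\qquad \lambda_0=\bar p_m(S)>0 ,
\end{equation}
where the gradients are taken in $(l,x)$. We put $l_f=l(S)$ and $N=\sum_j\lambda_j\nabla^2\phi_j$ at the final point. Since $\nabla\Phi\cdot\J\nabla\Phi=0$, wherever $q$ is bounded away from zero we have
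\begin{equation}\label{E:der}
\frac{d\sigma}{dl}=\Phi_l,\qquad \frac{d^2\sigma}{dl^2}=\Phi_{ll}+O(\eps)\quad\text{a.e.}
\end{equation}

\section{Uniform sufficient conditions for bang-bang extremals}\label{S:3}

\subsection{Parameterized family of extremals}

In \cite{Chen} the state is $\mathbf x=(\mathbf r,\mathbf v,m)$ and the Hamiltonian is $H=\mathbf p\,\mathbf f(\mathbf x,u)-|u|/\eps$. The extremals issued from $\mathbf x_0$ are parameterized by a coordinate $\mathbf q$ on $\{H(\mathbf x_0,\cdot)=0\}$. Condition 1 of that paper requires $\det(\dot{\mathbf x},\partial\mathbf x/\partial\mathbf q)\neq0$.

\begin{proposition}\label{P:zero}
If $\beta>0$ and the switching function is not identically zero, this determinant vanishes wherever it is defined.
\end{proposition}
\begin{proof}
Put $\tilde{\mathbf p}=\mathbf p+(0,0,1/(\beta\eps))$, so that $H=\tilde{\mathbf p}\,\mathbf f$. Multiplying $\tilde{\mathbf p}$ by a positive constant preserves the adjoint equation, the maximizing control and the relation $H=0$. Also $\tilde{\mathbf p}(0)\ne0$, since otherwise $\tilde{\mathbf p}$ and the switching function would vanish identically. So $\tilde{\mathbf p}(0)$ is a nonzero tangent vector to $\{H(\mathbf x_0,\cdot)=0\}$ along which the derivative of $\mathbf x(t)$ is zero.
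\end{proof}

This is the classical homogeneity of the Mayer problem. We avoid it by letting the initial state of the family vary. From now on, functions written without arguments are evaluated along the reference extremal.

\begin{assumption}\label{A:1}
One has $\sigma\neq0$ a.e., and there is $M\ge1$ with the following properties.
\begin{enumerate}
\item[(i)] $S\le M$ and $|\bar p|\le M$. The ball of radius $1/M$ about each $\bar x(s)$ lies in $\K$. Also $|q|\ge1/M$ wherever $\sigma\ge-1/M$.
\item[(ii)] $|\lambda|\le M$ and $\lambda_0\ge1/M$. The derivatives of $\phi$ of orders one to three are bounded by $M$ within distance $1/M$ of the final point, at which $\nabla\phi$ has a right inverse of norm at most $M$. If the longitude is not fixed, $|\sigma(S)|\ge1/M$.
\end{enumerate}
\end{assumption}

In this section $c$, $C$ and the constants in $O(\cdot)$ depend only on $M$, $\K$, $\eps_\K$ and the dynamics. The next assumption replaces the regularity of all switchings. Its parameters are $\delta\in(0,\frac12]$, $\eta\in(0,1]$ and a defect $\nu\ge0$.

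\begin{assumption}\label{A:2}
A finite set of simple zeros $s_i\in(0,S)$ of $\sigma$ is selected. With $\gamma_i=|\sigma'(s_i)|$, there are disjoint intervals $W_i\subset[0,S]$, $s_i\in W_i$, such that
\begin{enumerate}
\item[(i)] $\sum_i\gamma_i^{-1}\le M$;
\item[(ii)] $\meas W_i\le\eps\delta$, and $|\sigma(s)|\ge(1-\delta)\gamma_i|s-s_i|$ on $W_i$;
\item[(iii)] $\meas\{s\notin\bigcup_iW_i:\ |\sigma(s)|\le t\}\le\delta t+\nu$ for $0<t\le\eta$.
\end{enumerate}
\end{assumption}

If all zeros of $\sigma$ are simple and interior, we may select all of them. Then (ii) and (iii) hold for every $\delta$, with $\nu=0$ and some $\eta$. Note that $\gamma_i^{-1}=\eps/|d\sigma/dl|$, so (i) allows a number of switchings of order $1/\eps$.

Given a symmetric $6\times6$ matrix $P_0$, define $Z=\binom XY$ by $X(0)=I$, $Y(0)=P_0$ and
\begin{equation}\label{E:jac}
Z'=\bar\rho\,\J\nabla^2\Phi\,Z,\qquad Z(s_i+)=\big(I+\gamma_i^{-1}\J\nabla\Phi\,\nabla\Phi^T\big)Z(s_i-).
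\end{equation}
Jumps are made only at the selected zeros. If all zeros are selected, \eqref{E:jac} is the linearization of \eqref{E:ham}.

\begin{condition}\label{C:1}
For some $P_0$, one has $\det X>0$ on $[0,S]$, one-sided limits included, and $P=YX^{-1}$ satisfies $\|P\|\le M$.
\end{condition}

\subsection{Second variation}

Let $\Pi$ be the orthogonal projection onto $\bar e^\perp$. Put $\kappa=F^0|q|$, $f_i=F(s_i)$ and $g_i=h_x(s_i)^T$. On burn arcs $c\le\kappa\le C$.

A variation is a pair $v=(\theta,y)$ of numbers $\theta_i$ and a function $y\in L^2$, with $y\perp\bar e$ on burn arcs and $y=0$ on coast arcs. It determines $\zeta$ by
\[
\zeta'=\bar\rho F_x\zeta+F_ey,\qquad\zeta(s_i+)=\zeta_i+\theta_if_i,\qquad\zeta_i:=\zeta(s_i-),
\]
with $\zeta(0)=0$ unless stated otherwise. Define
\begin{gather*}
\|v\|^2=\sum_i\gamma_i\theta_i^2+\int_0^S\kappa|y|^2ds,\\
Q(v)=\|v\|^2-2\sum_i\theta_i\,g_i\cdot\big(\zeta_i+\tfrac12\theta_if_i\big)-\int_0^S\big(2y^Th_{ex}\zeta+\bar\rho\,\zeta^Th_{xx}\zeta\big)ds .
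\end{gather*}

\begin{lemma}\label{L:sq}
Under Assumptions \ref{A:1}(i) and \ref{A:2}(i) and Condition \ref{C:1}, there is a constant $\alpha\in(0,1]$ such that
$Q(v)-\zeta(S)^TP(S)\zeta(S)\ge\alpha\|v\|^2$ for all $v$.
\end{lemma}
\begin{proof}
By \eqref{E:gap}, the Hessian of $h$ on the sphere at $\bar e$ is $-\kappa\Pi$. Hence $\nabla^2\Phi=h_{zz}+\kappa^{-1}h_{ze}\Pi h_{ez}$. Put
\[
L=\Pi(h_{ex}+F_e^TP),\qquad\ell_i=g_i+P(s_i-)f_i,\qquad r_i=1+\ell_i\cdot f_i/\gamma_i .
\]
From \eqref{E:jac}, $X(s_i+)=(I+f_i\ell_i^T/\gamma_i)X(s_i-)$, so $r_i=\det X(s_i+)/\det X(s_i-)>0$. Also, $P$ is symmetric and
\[
P'=-\bar\rho\big(h_{xx}+F_x^TP+PF_x+\kappa^{-1}L^TL\big),\qquad P(s_i+)=P(s_i-)-\frac{\ell_i\ell_i^T}{\gamma_ir_i}.
\]
Integrate the derivative of $\zeta^TP\zeta$ and add its jumps. For any $\zeta(0)$ this gives
\begin{equation}\label{E:sq}
Q(v)+\zeta(0)^TP_0\zeta(0)-\zeta(S)^TP(S)\zeta(S)=\sum_i\frac{\gamma_i}{r_i}\tilde\theta_i^2+\int_0^S\kappa|\tilde y|^2ds ,
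\end{equation}
where $\tilde\theta_i=\theta_i-\ell_i\cdot\zeta_i/\gamma_i$, and $\tilde y=y-L\zeta/\kappa$ on burn arcs, $\tilde y=0$ on coast arcs.

Since $\gamma_i^{-1}\le M$, we have $r_i\le C$. So the right side is at least $c\|\tilde v\|^2$, where $\tilde v=(\tilde\theta,\tilde y)$. Now let $\zeta(0)=0$ and regard $\tilde v$ as the input in the equation for $\zeta$. Since $\prod_i(1+C/\gamma_i)\le e^{CM}$, the Gronwall and Cauchy--Schwarz inequalities give $\|\zeta\|_\infty\le C(\sum|\tilde\theta_i|+\int|\tilde y|)\le C\|\tilde v\|$. Using $\sum\gamma_i^{-1}\le M$ again, we get $\|v\|\le C\|\tilde v\|$.
\end{proof}

Next we compare $Q$ with the effect of an arbitrary measurable control $(\rho,e)$. Let $x$ be its trajectory from $x_0$. Put
\begin{gather*}
\xi=x-\bar x,\qquad\Xi=\|\xi\|_\infty,\qquad\Delta=\rho-\bar\rho,\qquad\Theta=\int_0^S|\Delta|\,ds,\qquad\Theta_0=\int_{[0,S]\setminus\bigcup W_i}|\Delta|\,ds,\\
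D=\int_0^S\big(\bar\rho\sigma-\rho h(e)\big)ds=\int_0^S\Big(|\Delta||\sigma|+\tfrac12\rho F^0(e)|q||e-\bar e|^2\Big)ds .
\end{gather*}
In $h(e)$ and $F^0(e)$ only the direction differs from its reference value. To the control we associate the variation
\begin{equation}\label{E:var}
\theta_i=\int_{W_i}\Delta\,ds,\qquad y=\bar\rho\rho\,\big(F^0(e)/F^0(\bar e)\big)^{1/2}\,\Pi(e-\bar e).
\end{equation}

\begin{lemma}\label{L:exp}
Let $\sigma\ne0$ a.e., let Assumption \ref{A:1}(i) hold, and let $\Xi\le1/M$. Put $A=\Xi+\Theta+\sqrt D$.
\begin{enumerate}
\item[(a)] $\Xi\le C(\Theta+\sqrt D)$ and $|\bar p(S)\xi(S)+D|\le C\Xi A$.
\item[(b)] Let the intervals $W_i\ni s_i$ be disjoint and of length at most $\eps\delta$, and let $A\le\delta\le c$. With $E=\sqrt\delta A+\Theta_0$,
\[
|\xi(S)-\zeta(S)|\le CE,\qquad -\bar p(S)\xi(S)=D-\tfrac12\|v\|^2+\tfrac12Q(v)+O(EA).
\]
\item[(c)] Under Assumption \ref{A:2}(ii), $\frac12(1-\delta)\|v\|^2\le D$.
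\end{enumerate}
The constants do not depend on $\delta$.
\end{lemma}
\begin{proof}
(a) Considering the sets $\{\sigma\ge-1/M\}$ and $\{\sigma<-1/M\}$ separately, we get
\begin{equation}\label{E:G}
\int\rho|e-\bar e|^2\le CD .
\end{equation}
Since $|\xi'|\le C(|\xi|+|\Delta|+\rho|e-\bar e|)$, the first bound follows from Gronwall's inequality. The adjoint equation gives
\begin{equation}\label{E:lag}
-\bar p(S)\xi(S)=D-\int\Big(\rho\big[h(x,e)-h(\bar x,e)\big]-\bar\rho h_x\xi\Big)ds .
\end{equation}
The integrand is $O\big(\Xi(\Xi+|\Delta|+\rho|e-\bar e|)\big)$, which gives the second bound.

(b) On burn arcs, $\rho(e-\bar e)-y=O(\rho|e-\bar e|^2)$. On coast arcs $\rho=|\Delta|$, so by \eqref{E:G} the integral of $\rho|e-\bar e|$ over them is at most $C\sqrt{\Theta D}$. Hence $\int|\rho(e-\bar e)-y|\le CA^{3/2}$. Taylor's formula in \eqref{E:sys} and \eqref{E:lag} now yields
\begin{gather}
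\int\big|\xi'-\bar\rho F_x\xi-F_ey-\Delta F\big|\,ds\le CA^{3/2},\label{E:t1}\\
-\bar p(S)\xi(S)=D-\int\Big(\Delta\,h_x\xi+y^Th_{ex}\xi+\tfrac12\bar\rho\,\xi^Th_{xx}\xi\Big)ds+O(A^{5/2}).\label{E:t2}
\end{gather}
Note that $A^{3/2}\le E$ and $\|y\|_2+\|\zeta\|_\infty\le CA$.

On $W_i$ the longitude varies by at most $\delta$. Thus $|\sigma|\le C\delta\le1/M$ and $|q|\ge1/M$ there. It follows that $F=f_i+O(\delta)$ and $h_x^T=g_i+O(\delta)$ on $W_i$. Put
\[
u_i(s)=\int_{W_i\cap[0,s]}\Delta,\qquad U(s)=\sum_i\big(u_i(s)-\theta_i1_{s>s_i}\big)f_i .
\]
The $i$-th term vanishes outside $W_i$ and is bounded by $C\int_{W_i}|\Delta|$. Therefore $\|U\|_\infty\le CA$, $\|U\|_1\le C\delta A$ and $\|U\|_2\le C\sqrt\delta A$. Also $U(S)=0$.

The function $\chi=\xi-\zeta-U$ is absolutely continuous and $\chi(0)=0$. Up to the error in \eqref{E:t1},
\[
\chi'=\bar\rho F_x(\chi+U)+\Delta\Big(F-\sum_i1_{W_i}f_i\Big).
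\]
Gronwall's inequality gives $\|\chi\|_\infty\le CE$, which proves the first estimate. It also gives $\|\xi-\zeta\|_2\le CE$. So $\xi$ may be replaced by $\zeta$ in the last two terms of the integral in \eqref{E:t2}, with error $O(EA)$.

In the first term, the complement of the intervals $W_i$ contributes $O(\Theta_0A)$. Since $\int_{W_i}|\zeta'|\le C\sqrt\delta A$, on $W_i$ we have $\xi=\zeta_i+u_if_i+O(E)$. As $u_i'=\Delta$ there,
\[
\int_{W_i}\Delta\,h_x\xi\,ds=\theta_i\,g_i\cdot\big(\zeta_i+\tfrac12\theta_if_i\big)+O\Big(E\int_{W_i}|\Delta|\Big).
\]
These errors add up to $O(EA)$, whatever the number of intervals. This proves (b).

(c) The function $\Delta$ is nonnegative on one side of $s_i$ in $W_i$ and nonpositive on the other. Let $\theta^+$ and $-\theta^-$ be its integrals over the two sides. Since $|\Delta|\le1$,
\[
\int_{W_i}|\Delta||s-s_i|\,ds\ge\tfrac12\big((\theta^+)^2+(\theta^-)^2\big)\ge\tfrac12\theta_i^2 .
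\]
Finally, $\kappa|y|^2\le\rho F^0(e)|q||e-\bar e|^2$ by \eqref{E:var}.
\end{proof}

\subsection{Sufficient conditions in a uniform tube}

The main estimate does not involve the target, and does not use Assumption \ref{A:1}(ii).

\begin{proposition}\label{P:main}
There are constants $\delta,c,C>0$ with the following property. If Assumptions \ref{A:1} and \ref{A:2}, with this $\delta$, and Condition \ref{C:1} hold, then every trajectory from $x_0$ with $\Xi\le c\eta$ satisfies
\[
\mathcal R:=-\bar p(S)\xi(S)-\tfrac12\xi(S)^TP(S)\xi(S)\ \ge\ c\,\Xi^2-C\nu^2 .
\]
\end{proposition}
\begin{proof}
We may assume $\Xi>0$. By Assumption \ref{A:2}, $\meas\{|\sigma|\le t\}\le Ct+\nu$. Splitting the integrals at the level $|\sigma|=t$ gives
\begin{equation}\label{E:theta}
\Theta\le Ct+\nu+D/t,\qquad\Theta_0\le\delta t+\nu+D/t\qquad(0<t\le\eta).
\end{equation}
Take $t$ equal to a large constant times $\Xi$. Then Lemma \ref{L:exp}(a) and Young's inequality give
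\[
\mathcal R\ge\tfrac12D-C_1\Xi^2-C_1\nu^2 ,
\]
with $C_1$ independent of $\delta$. This proves the claim if $\nu\ge\Xi$, or if $D\ge2(C_1+1)\Xi^2$.

In the remaining case $\nu<\Xi$ and $D\le C\Xi^2$. Taking $t=\sqrt D$ in \eqref{E:theta} (or $t\to0$ if $D=0$) gives $\Theta\le C\sqrt D+\nu$. Hence $A\le C\Xi$ and, by Lemma \ref{L:exp}(a),
\[
D\ge c\,\Xi^2-\nu^2 .
\]
Taking $t=\Xi/\sqrt\delta$ gives $E\le C\sqrt\delta\,\Xi+\nu$. For $\delta\le\alpha/2$, Lemmas \ref{L:sq} and \ref{L:exp}(b),(c) now give
\[
\mathcal R\ge D-\tfrac12(1-\alpha)\|v\|^2-CE\,\Xi\ge\tfrac\alpha2D-C\sqrt\delta\,\Xi^2-C\nu\Xi .
\]
The constants here do not depend on $\delta$. Fix $\delta$ so small that the second term is absorbed by the lower bound for $D$, and apply Young's inequality to the third. With $\delta$ fixed, the requirements $t\le\eta$ and $A\le\delta$ used above all hold if $\Xi\le c\eta$ with $c$ small.
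\end{proof}

To bring in the target, put $s=\eps(l-l_0)$ and
\[
V(l,x)=\bar p(s)(x-\bar x(s))+\tfrac12(x-\bar x(s))^TP(s)(x-\bar x(s)).
\]
If the longitude is not fixed, the last arc of the extremal is continued slightly beyond $S$. Let $T$ be the space of vectors $w=(w_l,w_a,w_m)$ with $\nabla\phi\,w=0$ and $w_m=0$.

\begin{condition}\label{C:2}
At the final point, $w^T(\nabla^2V-N)w\ge w_l^2/M$ for all $w\in T$.
\end{condition}

For a fixed longitude we regard $T$ as a subspace of $\R^6$, and the condition reads $P(S)-N\succeq0$ on $T$. If the final orbit is fixed as well, as in the examples of \cite{Chen}, then $T=\{0\}$ and there is nothing to check.

\begin{theorem}\label{T:1}
For every $M$ there are $\delta,c,C>0$, independent of $\eps\le\eps_\K$ and of the numbers of burns and revolutions, with the following property. Let an extremal satisfy Assumptions \ref{A:1} and \ref{A:2}, with parameters $\delta,\eta,\nu$, and Conditions \ref{C:1} and \ref{C:2}. Consider an admissible trajectory of any duration, with final longitude $l_f^*$ and final mass $m_f$. Let $\Xi$ be the maximum of $|x-\bar x|$ at equal longitudes. If $\Xi+|l_f^*-l_f|\le c\eta$, then
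\[
\bar m_f-m_f\ \ge\ c\big(\Xi^2+|l_f^*-l_f|^2\big)-C\nu^2 .
\]
In particular, if $\nu=0$ the extremal is the unique optimum in this tube.
\end{theorem}
\begin{proof}
Let $S^*=\eps(l_f^*-l_0)$. If the longitude is fixed, $S^*=S$.

Otherwise $|\sigma|>1/(2M)$ on an interval $|l-l_f|\le c$. There $\bar z$ and $P$ are smooth in $l$, with bounded derivatives up to order three. For small $\delta$ this interval meets no $W_i$, since $|\sigma|\le C\delta$ on $W_i$. So Assumptions \ref{A:1}(i) and \ref{A:2} and Condition \ref{C:1} hold on $[0,S^*]$, with $2M$ and $\eta/(2M)$ in place of $M$ and $\eta$.

In both cases Proposition \ref{P:main} gives
\[
V(l_f^*,x(S^*))\le-c\,\Xi^2+C\nu^2 .
\]
Let $w=(l_f^*-l_f,\ x(S^*)-\bar x(S))$, so that $|w|\le C(\Xi+|w_l|)$ and $w_m=m_f-\bar m_f$. By \eqref{E:trans}, the final point is a critical point of $V-\lambda\phi-\lambda_0m$. Since $\phi$ vanishes at both endpoints,
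\[
V(l_f^*,x(S^*))=\lambda_0w_m+\tfrac12w^T(\nabla^2V-N)w+O(|w|^3).
\]
The distance from $w$ to $T$ is at most $C(|w|^2+|w_m|)$. Condition \ref{C:2} therefore gives, for $|w|\le c$,
\[
-\lambda_0w_m+C|w||w_m|\ge c(\Xi^2+w_l^2)-C\nu^2 .
\]
The left side equals $-w_m$ times a number between $1/(2M)$ and $2M$. The theorem follows.
\end{proof}

A trajectory that is $C^0$-close to the reference in time, with a close final time, lies in the tube. So for $\nu=0$ the conclusion includes strict strong-local optimality in the sense of \cite{Chen}. The next result shows that the conditions ask for no more than the usual second-order sufficient condition. For a fixed longitude put $Q_N(v)=Q(v)-\zeta(S)^TN\zeta(S)$.

\begin{proposition}\label{P:equiv}
Let Assumption \ref{A:1} hold, with the longitude fixed and finitely many simple zeros selected. Then $Q_N$ is positive definite on $\{v:\zeta(S)\in T\}$ if and only if Conditions \ref{C:1} and \ref{C:2} hold for some $M$. In that case one may take $P_0=\Lambda I$ with $\Lambda$ large, and then $P(S)-N\succ0$ on $T$.
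\end{proposition}
\begin{proof}
Lemma \ref{L:sq} gives one implication. For the other, let $\zeta(0)$ be free. We claim that $Q_\Lambda=Q_N+\Lambda|\zeta(0)|^2$ is positive definite on $\{\zeta(S)\in T\}$ for large $\Lambda$. If not, take unit vectors $(\zeta(0),v)$ with $Q_\Lambda\le0$ and $\Lambda\to\infty$. Then $\zeta(0)\to0$. Since $Q_N-\|v\|^2$ is weakly continuous, each weak limit of $v$ has $Q_N\le0$ and is therefore zero. But then $Q_N\to1$, a contradiction.

Take $P_0=\Lambda I$. Each $\zeta=Xk$, $k\in\R^6$, comes from a variation. As long as $\det X>0$, this variation annihilates the squares in \eqref{E:sq}, so the part of $Q+\Lambda|k|^2$ accumulated up to $s$ equals $X(s)k\cdot Y(s)k$. Consider the first point $s^*$ at which $\det X>0$ fails.

If $X(s^*-)k=0$ with $k\ne0$, continue this variation by zero from $s^*$ on. Then $Q_\Lambda=0$, which is impossible. Otherwise $s^*=s_i$ and $r_i\le0$. Choose $k$ with $X(s_i-)k=-f_i$, put $\theta_i=1$, and continue by zero. Then $\zeta(S)=0$ and
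\[
Q_\Lambda=f_i^TP(s_i-)f_i+\gamma_i+g_i\cdot f_i=\gamma_ir_i\le0,
\]
which is again impossible. So $\det X>0$ throughout. Finally, choosing $X(S)k=w\in T\setminus\{0\}$ gives $w^T(P(S)-N)w=Q_\Lambda>0$.
\end{proof}

The product $\bar p\zeta$ is constant. Hence, when $\zeta(0)=0$, the linearized target constraint already implies $\zeta_m(S)=0$, and $\{v:\zeta(S)\in T\}$ is the usual critical subspace.

\section{Optimality conditions from the averaged problem}\label{S:4}

\subsection{Averaged extremals}

Fix $S>0$ and a smooth vector function $\varphi(a)$. In this section the target of an extremal $\bar z$ is
\begin{equation}\label{E:target}
l=l_0+S/\eps,\qquad\varphi(a)=\varphi(\bar a(S)),
\end{equation}
where $l_0$ is arbitrary. The transfer thus has $S/(2\pi\eps)$ revolutions. Let
\[
\Phi^0=\frac{|p_aB|/m-\beta p_m}{\omega},\qquad\hat H(z)=\frac1{2\pi}\int_0^{2\pi}\max(\Phi^0(l,z),0)\,dl .
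\]
An averaged extremal is a $C^1$ curve $\hat z$ on $[0,S]$, with $\hat x$ in the interior of $\K$, such that
\[
\hat z'(s)=\frac1{2\pi}\int_{\psi(s,l)>0}\J\nabla\Phi^0(l,\hat z(s))\,dl,\qquad\psi(s,l):=\Phi^0(l,\hat z(s)).
\]
At $s=S$ we require that $\nabla\varphi$ have full row rank, $\hat p_a=\hat\lambda\nabla\varphi$ and $\hat p_m>0$. The function $\psi$ is defined on the cylinder $[0,S]\times\R/2\pi\mathbb Z$. Constants may now depend on $\hat z$ and $\varphi$.

\begin{assumption}\label{A:3}
One has $\hat p_aB\ne0$ wherever $\psi\ge0$. At every point where $\psi=\psi_l=0$, one has $0<s<S$, $\psi_{ll}\ne0$ and $\psi_s\ne0$.
\end{assumption}

We call these points $(s_*,l_*)$ grazing points. At each of them a burn arc or a coast arc appears or disappears. They are finite in number, because the Jacobian of $(\psi,\psi_l)$ there is $\psi_s\psi_{ll}\neq0$. Let $O_\tau$ be the union of the boxes $|s-s_*|<\tau$, $|l-l_*|<\vartheta$. We fix $\vartheta$ small and take $\tau$ small enough for the following to hold. The boxes of $O_{3\tau}$ are disjoint and lie in $0<s<S$. On each of them $|\hat p_aB|$ and $|\psi_{ll}|$ are at least $c$. On the two sides $l=l_*\pm\vartheta$, one has $|\psi|\ge c$, and $\psi_l$ has opposite signs.

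We need an elementary bound. Let $g(l)$ be of class $C^{1,1}$ on an interval, with $g_{ll}\ge c$ a.e.\ or $g_{ll}\le-c$ a.e., and with a critical value $g_0$. Then $g_l^2\ge2c|g-g_0|$. Using $g$ as the variable on each side of the critical point gives
\begin{equation}\label{E:el}
\meas\{|g|\le t\}\le\frac{Ct}{\sqrt{\max(t,|g_0|)}} .
\end{equation}
In a box, the critical value of $\psi(s,\cdot)$ has a simple zero at $s_*$. Outside the boxes the zeros of $\psi(s,\cdot)$ are uniformly simple. Hence, for all $t>0$,
\begin{equation}\label{E:K}
\meas\{l:|\psi(s,l)|\le t\}\le K(s)t,\qquad K(s)=C\Big(1+\sum_{*}|s-s_*|^{-1/2}\Big)\in L^1 .
\end{equation}

Define a burn measure and a switching measure on the cylinder by
\[
\int G\,d\hat\mu_b=\frac1{2\pi}\iint_{\psi>0}G\,ds\,dl,\qquad\int G\,d\hat\mu_s=\frac1{2\pi}\int_0^S\sum_{l:\,\psi(s,l)=0}\frac{G}{|\psi_l|}\,ds .
\]
Letting $t\to0$ in \eqref{E:K} shows that $\hat\mu_s$ is finite and that $\hat\mu_s(O_\tau)\le C\sqrt\tau$. So the averaged Jacobi equation
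\begin{equation}\label{E:avjac}
\hat Z'=\frac{\J}{2\pi}\Big(\int_{\psi>0}\nabla^2\Phi^0\,dl+\sum_{\psi=0}\frac{\nabla\Phi^0\,(\nabla\Phi^0)^T}{|\psi_l|}\Big)\hat Z,\qquad\hat Z(0)=\binom I{P_0},
\end{equation}
has integrable coefficients. Define $\hat X$, $\hat P$, $\hat N$ and $\hat T$ as in Sect.~\ref{S:3}.

\begin{condition}\label{C:3}
For some symmetric $P_0$, one has $\det\hat X\neq0$ on $[0,S]$ and $\hat P(S)-\hat N\succ0$ on $\hat T$.
\end{condition}

An averaged variation is a pair $(\theta,y)\in L^2(\hat\mu_s)\times L^2(\hat\mu_b)$, with $y$ orthogonal to the thrust direction. With all coefficients evaluated at $(l,\hat z(s))$ and $\eps=0$, put
\begin{gather*}
\zeta(t)=\int_{s\le t}\theta F\,d\hat\mu_s+\int_{s\le t}(F_x\zeta+F_ey)\,d\hat\mu_b,\qquad \mathcal E(\theta,y)=\nabla\varphi\,\zeta_a(S),\\
\hat Q=\int(\theta^2-2\theta h_x\zeta)\,d\hat\mu_s+\int\big(\kappa|y|^2-2y^Th_{ex}\zeta-\zeta^Th_{xx}\zeta\big)d\hat\mu_b-\zeta(S)^T\hat N\zeta(S).
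\end{gather*}
Identity \eqref{E:sq} holds for this system, with the sum replaced by $\int(\theta-\ell\cdot\zeta)^2d\hat\mu_s$, where $\ell=h_x^T+\hat PF$. The proof of Proposition \ref{P:equiv}, with the case of a jump omitted, then shows that Condition \ref{C:3} holds exactly when $\hat Q$ is positive definite on $\ker\mathcal E$.

\subsection{Exact extremals near an averaged one}

In the next three lemmas Assumption \ref{A:3} is in force. We consider any sequence of solutions of \eqref{E:ham} in $\K$ with $\eps\to0$ and $\bar z(0)\to\hat z(0)$. Limits and the word ``eventually'' refer to this sequence.

\begin{lemma}\label{L:conv}
$\bar z\to\hat z$ uniformly on $[0,S]$.
\end{lemma}
\begin{proof}
The curves $\bar z$ are uniformly Lipschitz. Let $z$ be the limit of a subsequence, and put $n(s)=|z(s)-\hat z(s)|$. The image of $ds$ under $s\mapsto(s,l(s))$ converges weakly to $ds\,dl/2\pi$. The function $G(s,l)=1_{\psi>0}\J\nabla\Phi^0(l,\hat z(s))$ is bounded and a.e.\ continuous. Hence $\int_0^tG(s,l(s))\,ds\to\hat z(t)-\hat z(0)$.

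Fix $\iota>0$. Eventually $|\sigma-\psi|\le C(n+\iota)$, so $\sigma$ and $\psi$ have the same sign outside the closed set $\{|\psi|\le C(n+\iota)\}$. Since $|\hat p_aB|\ge c$ where $\psi\ge0$,
\[
|\bar z'(s)-G(s,l(s))|\le C(n+\iota)+C\,1_{\{|\psi|\le C(n+\iota)\}}(s,l(s)).
\]
Integrate, take the upper limit, use \eqref{E:K}, and let $\iota\to0$. This gives $n(t)\le C\int_0^tKn\,ds$. By Gronwall's inequality, $n=0$.
\end{proof}

The same argument applies up to the first exit from $\K$, and shows that eventually there is no exit. So if $\varphi(a)=a$ and $\eps$ is small, every solution of \eqref{E:ham} starting near $\hat z(0)$ is an extremal for the orbit it reaches.

By Lemma \ref{L:conv} and \eqref{E:der}, in a fixed neighbourhood of $\{\psi=0\}$ we have, uniformly,
\begin{equation}\label{E:close}
\sigma=\psi+o(1),\qquad\frac{d\sigma}{dl}=\psi_l+o(1),\qquad\frac{d^2\sigma}{dl^2}=\psi_{ll}+o(1)\ \text{ a.e.}
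\end{equation}
In particular $\sigma$ eventually has finitely many zeros. We select those zeros $s_i\in(0,S)$ for which $(s_i,l(s_i))\notin O_\tau$. The effect of the others is controlled by the smallest absolute critical value
\[
d=\inf\{|\sigma(s)|:\ \sigma'(s)=0\}.
\]

\begin{lemma}\label{L:reg}
Let $\delta$ be given. For every small enough $\tau$ there are $\eta,C_*>0$, independent of the sequence, such that Assumption \ref{A:2}(ii),(iii) eventually holds with $\nu=C_*\eps^2$. It holds with $\nu=0$ if $d\ge C_*\eps^2$.
\end{lemma}
\begin{proof}
\emph{Away from grazing.} By \eqref{E:close} there is $c_\tau>0$ such that, outside $O_\tau$, $|\sigma|\le c_\tau$ implies $|d\sigma/dl|\ge c_\tau$. The second derivative is bounded near these points. Take $W_i=\{s\in[0,S]:|s-s_i|\le\eps\varrho\}$ with $\varrho=\varrho(\tau,\delta)$ small. These intervals are disjoint and satisfy (ii).

Let $\eta$ be small compared with $c_\tau\varrho$. Start from a point outside $O_{2\tau}$ where $|\sigma|\le\eta$, and move in the direction of decreasing $|\sigma|$. Within longitude $\varrho$ we reach a zero or an end of $[0,S]$. We do not enter $O_\tau$, because $\eps\varrho<\tau$ and $|\sigma|>\eta$ on the sides $l=l_*\pm\vartheta$. So the starting point lies in some $W_i$, or within longitude $\varrho$ of an end. The points of the second kind contribute at most $C\eps t/c_\tau$ to the measure in (iii), which is eventually at most $\delta t/3$.

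\emph{Near a grazing point.} The curve $(s,l(s))$ meets the box of $O_{2\tau}$ in at most $C\tau/\eps$ passages through $|l-l_*|<\vartheta$ (mod $2\pi$), all contained in $O_{3\tau}$. On the $j$-th passage, $\sigma$ is uniformly convex or concave in $l$. It has one critical point $l_j$, with value $c_j$.

Let $g(z,\eps)$ be the critical value of $\Phi(\cdot,z)$ near $l_*$. It is smooth, and $\nabla_zg=\nabla\Phi$ at the critical point. Write $z_j$ for the value of $\bar z$ at $l_j$. By \eqref{E:der}, $c_j=g(z_j,\eps)$ and $l_{j+1}-l_j=2\pi+O(\eps)$. Since $\psi(s_*,\cdot)$ has finitely many zeros, integrating \eqref{E:ham} over one revolution gives $z_{j+1}-z_j=2\pi\eps(\hat z'(s_*)+o(1))$. Here $o(1)$ is uniformly small once $\tau$ is small and we are far along the sequence. Therefore
\[
c_{j+1}-c_j=2\pi\eps\big(\psi_s(s_*,l_*)+o(1)\big).
\]
So the $c_j$ are monotone, with gaps of at least $c\eps$. Order them by absolute value. The first is at least $d$, and the $k$-th after it is at least $ck\eps/2$. By \eqref{E:el}, the set where $|\sigma|\le t$ in these passages has measure, in the variable $s$, at most
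\[
\frac{C\eps t}{\sqrt{\max(t,d)}}+\sum_{1\le k\le C\tau/\eps}\frac{C\eps t}{\sqrt{k\eps}}\ \le\ \frac{C\eps t}{\sqrt{\max(t,d)}}+C\sqrt\tau\,t .
\]
The same bound holds after summing over the grazing points, with $C$ independent of $\tau$. For small $\tau$ the second term is at most $\delta t/3$. The first is at most $C\eps\sqrt t\le\delta t/3+C^2\eps^2/\delta$. It is at most $\delta t/3$ if $d\ge(3C/\delta)^2\eps^2$.
\end{proof}

Let $\mu_b$ be the image of $\bar\rho\,ds$ on the cylinder. Let $\mu_s$ be the sum of the masses $\gamma_i^{-1}$ placed at the selected points $(s_i,l(s_i))$.

\begin{lemma}\label{L:jac}
In the weak sense, $\mu_b\to\hat\mu_b$, and $\mu_s$ converges to the restriction of $\hat\mu_s$ to the complement of $O_\tau$. For a given $P_0$, the solutions of \eqref{E:jac} and \eqref{E:avjac} satisfy $\limsup\|Z-\hat Z\|_\infty\le C\sqrt\tau$, with $C$ independent of $\tau$.
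\end{lemma}
\begin{proof}
The first limit follows from Lemma \ref{L:conv}, since $\{\psi=0\}$ is a null set. Outside $O_\tau$ this set consists of finitely many $C^1$ graphs over intervals of $s$. By \eqref{E:close}, $\sigma$ has exactly one zero per revolution near each graph, apart from a bounded number of revolutions at its ends. These zeros are $2\pi\eps(1+o(1))$ apart, and $\gamma_i^{-1}=\eps/(|\psi_l|+o(1))$. So integrals against $\mu_s$ are Riemann sums for the stated limit.

Both Jacobi equations have the form $Z(t)=Z(0)+\int_{(0,t]}d\mathcal A(s)\,Z(s-)$. Their matrix measures $\mathcal A$ and $\hat{\mathcal A}$ eventually have total variation at most $C$. The limit measures give no mass to the circles $\{s=t\}$, so the distribution functions converge uniformly. Since $\hat\mu_s(O_\tau)\le C\sqrt\tau$,
\[
\limsup\ \sup_t\big|(\mathcal A-\hat{\mathcal A})((0,t])\big|\le C\sqrt\tau .
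\]
Now write $Z-\hat Z=\int d\mathcal A\,(Z-\hat Z)(s-)+\int d(\mathcal A-\hat{\mathcal A})\,\hat Z$. As $\hat Z$ is absolutely continuous, the last term can be integrated by parts. Gronwall's inequality finishes the proof.
\end{proof}

\subsection{Sufficient and necessary conditions}

An averaged trajectory is a Lipschitz curve $x$ in $\K$ such that, a.e., $px'\le\hat H(x,p)$ for all $p$. We call $\hat x$ the unique averaged optimum in $\K$ if every other averaged trajectory with $x(0)=\hat x(0)$ and $\varphi(a(S))=\varphi(\hat a(S))$ has $m(S)<\hat m(S)$.

\begin{theorem}\label{T:2}
Let the averaged extremal $\hat z$ satisfy Assumption \ref{A:3}. There are $\eps_0,R,c,C>0$ such that the following holds for every $\eps\le\eps_0$, every $l_0$, and every extremal with target \eqref{E:target} and $|\bar z(0)-\hat z(0)|\le\eps_0$.
\begin{enumerate}
\item[(a)] If Condition \ref{C:3} holds, every admissible trajectory with $\Xi\le R$ satisfies
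\[
\bar m_f-m_f\ge c\,\Xi^2-C\eps^4 .
\]
If moreover $d\ge C\eps^2$, it satisfies $\bar m_f-m_f\ge c\,\Xi^2$.
\item[(b)] Suppose that Condition \ref{C:3} holds and that $\hat x$ is the unique averaged optimum in $\K$. Then $m_f\le\bar m_f+C\eps^4$ for every admissible trajectory in $\K$. If $d\ge C\eps^2$, the extremal is the unique optimum among all of them.
\item[(c)] If $\mathcal E$ is onto and $\hat Q$ takes a negative value on $\ker\mathcal E$, the extremal is not a strong-local optimum.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to prove each assertion eventually along an arbitrary sequence as above, with $R,c,C$ independent of the sequence. The existence of $\eps_0$ then follows by contradiction.

(a) By Lemma \ref{L:conv}, $\lambda$ is bounded, $N\to\hat N$, $T\to\hat T$, and Assumption \ref{A:1} eventually holds with a constant $M$ determined by $\hat z$ and $\varphi$. Enlarge $M$ so that it exceeds $1+\|\hat P\|_\infty$ and $1+\int d\hat\mu_s$. Take $\delta$ from Theorem \ref{T:1}.

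Next choose $\tau$ small. Lemma \ref{L:jac} and Condition \ref{C:3} give Assumption \ref{A:2}(i) and Conditions \ref{C:1} and \ref{C:2}. Lemma \ref{L:reg} gives the rest of Assumption \ref{A:2}, with $\eta$ fixed and $\nu=C_*\eps^2$ or $\nu=0$. Now apply Theorem \ref{T:1}.

(b) By (a), it is enough to show that eventually every admissible $x$ in $\K$ with $m_f\ge\bar m_f$ has $\Xi\le R$. Otherwise a subsequence of such trajectories converges uniformly to a curve $x^\infty\neq\hat x$. This curve satisfies the averaged boundary conditions, and $m^\infty(S)\ge\hat m(S)$. For each constant $p$, \eqref{E:sys} gives $px'\le\max(\Phi(l(s),x,p),0)$. Integrating over any interval and passing to the limit shows that $x^\infty$ is an averaged trajectory. This contradicts uniqueness.

(c) Consider continuous pairs $(\theta,y)$ with $\theta=0$ near the grazing points and $y$ compactly supported in $\{\psi>0\}$. They are dense. Since $\mathcal E$ is onto, there is a finite-dimensional space $\mathcal V$ of such pairs on which $\mathcal E$ is onto and $\hat Q$ is negative at some point of $\ker\mathcal E$. Choose $\tau$ so that all these $\theta$ vanish on $O_{2\tau}$.

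To a pair in $\mathcal V$ associate the exact variation
\[
\theta_i=\theta(s_i,l(s_i))/\gamma_i,\qquad y(s)=\Pi\,y(s,l(s)).
\]
The argument of Lemma \ref{L:jac} applies to the equation for $\zeta$, after adjoining a constant coordinate. It shows that the exact $\zeta$ converges uniformly to the averaged one. Also $\sum\theta_i^2=O(\eps)$. Hence $Q_N\to\hat Q$ on $\mathcal V$. So eventually the exact map $v\mapsto\nabla\varphi\,\zeta_a(S)$ is onto from $\mathcal V$, and its kernel contains some $v_0$ with $Q_N(v_0)<0$. Fix such a term of the sequence.

For small $v\in\mathcal V$, lengthen the burn at $s_i$ by the signed amount $\theta_i$, and use the direction $(\bar e+y)/|\bar e+y|$. The endpoint is a $C^1$ function of $v$, with derivative $v\mapsto\zeta(S)$ at $0$. The implicit function theorem gives admissible controls with parameters $v(t)=tv_0+o(t)$.

For these controls $A=O(t)$ and $D=\frac12t^2\|v_0\|^2+o(t^2)$. For each fixed $\delta$ and small $t$, we have $\Theta_0=0$, and the variation \eqref{E:var} equals $tv_0+o(t)$. Since $\delta$ is arbitrary, Lemma \ref{L:exp}(b) gives $-\bar p(S)\xi(S)=\frac12t^2Q(v_0)+o(t^2)$. Using \eqref{E:trans} and the second-order expansion of the target constraint, we obtain
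\[
\lambda_0(\bar m_f-m_f)=\tfrac12t^2Q_N(v_0)+o(t^2)<0 .
\]
These trajectories and their final times converge to those of the extremal as $t\to0$.
\end{proof}

Without grazing points, $d\ge C\eps^2$ holds automatically for small $\eps_0$. In general it fails only rarely.

\begin{proposition}\label{P:rare}
Let Assumption \ref{A:3} hold, let $C$ be given, and let $\eps_0$ be small enough. For $\eps\le\eps_0$ and any $l_0$, consider the points $z_0\in\R^{12}$ with $|z_0-\hat z(0)|\le\eps_0$ from which a solution of \eqref{E:ham} on $[0,S]$ with $d<C\eps^2$ starts. They form a set of outer measure $O(\eps)$.
\end{proposition}
\begin{proof}
By \eqref{E:close}, small critical values occur only in a small fixed neighbourhood $\mathcal U$ of the points $(l_*,\hat z(s_*))$, taken modulo $2\pi$ in $l$. We have $\Phi_{p_m}=-\beta F^0\ne0$. So the Jacobian of $(\Phi,\Phi_l)$ with respect to $(l,p_m)$ is bounded away from zero in $\mathcal U$. In particular $\{\Phi=\Phi_l=0\}\cap\mathcal U$ is a manifold of dimension $11$.

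Follow a solution backwards from its first multiple zero. It passes through finitely many simple zeros, so its initial point is locally a smooth function of a point of this manifold. Such initial points therefore form a null set. So do those with $\Phi(l_0,z_0)=0$. On the remaining initial points, the flow to any given longitude is injective and locally Lipschitz. It preserves volume, since \eqref{E:jac} with all zeros selected has a fundamental matrix of determinant one.

If $d<C\eps^2$, then by \eqref{E:der} the solution spends a longitude interval of length $\eps$ in
\[
\mathcal B=\{(l,z)\in\mathcal U:\ l_0\le l\le l_f,\ |\Phi|\le C'\eps^2,\ |\Phi_l|\le C'\eps\}.
\]
This set has volume $O(\eps^3)$ per revolution, and hence $O(\eps^2)$ in all. By Fubini's theorem, $\eps$ times the measure in question is $O(\eps^2)$.
\end{proof}

\section{Implementation and example}\label{S:5}

To apply Theorem \ref{T:2}, one integrates \eqref{E:avjac} once along the averaged extremal, with $P_0=\Lambda I$ and $\Lambda$ large. The coefficients require the zeros of $\psi(s,\cdot)$ and one quadrature. Their only singularities are of order $|s-s_*|^{-1/2}$. One then checks Condition \ref{C:3}. For an exact extremal near the averaged one, only the number $d$ is needed.

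The following class of transfers needs no computation, and its competitors are not confined to a tube or to $\K$.

\begin{corollary}
Let $z_0=(x_0,p_0)$, with $x_0$ in the interior of $\K$ and $p_m>0$. Suppose that $\Phi^0(\cdot,z_0)$ has zeros and that all of them are simple. There are $S_0,\eps_0>0$ such that, for all $\eps\le\eps_0$, $0<S\le S_0$ and $l_0$, the solution of \eqref{E:ham} from $z_0$ is the unique global optimum of the free-time transfer to the orbit $\bar a(S)$ at longitude $l_0+S/\eps$. It both burns and coasts in every full revolution.
\end{corollary}
\begin{proof}
For small $S$ and $\eps$, the curve $\bar z$ stays close to $z_0$. Since $|q|=\beta\bar p_m+\omega\sigma$, Assumption \ref{A:1} holds with a fixed $M$. The zeros of $\sigma$ are uniformly simple in $l$, and $\sigma$ changes sign in each revolution.

Select all the interior zeros. Then $\sum\gamma_i^{-1}\le C(S+\eps)$. With $P_0=0$ we get $\|Z-Z(0)\|_\infty\le C(S+\eps)$, so Condition \ref{C:1} holds. Condition \ref{C:2} is empty. The first part of the proof of Lemma \ref{L:reg} gives Assumption \ref{A:2} with $\nu=0$, and with $\eta$ independent of $S$ and $\eps$.

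Theorem \ref{T:1} thus gives a tube of fixed radius. Since $|x'|\le C$ in $\K$, for small $S_0$ no trajectory can leave this tube before it reaches the final longitude.
\end{proof}

Such covectors exist at every $x_0$. For instance, let $p_a$ be dual to the first component of the inclination vector. Then $p_aB$ is $(0,0,\cos l)$ times a positive function. It suffices to take for $\beta mp_m$ a regular value of $|p_aB|$ strictly between $0$ and its maximum. Letting $\eps\to0$ with $S=S_0$ gives globally optimal transfers with arbitrarily many burns.

\section{Conclusions}

Under the stated bounds, no-fold and terminal conditions certify a free-time multi-burn extremal in a tube that does not shrink with the number of burns. For small thrust and a fixed final longitude, and under Assumption \ref{A:3}, they can be replaced by one Jacobi test on the averaged extremal. That test gives exact optimality whenever the critical values of the switching function stay $C\eps^2$ away from zero, and optimality up to $O(\eps^4)$ otherwise. The conclusion is global in $\K$ when the averaged trajectory is the unique optimum there.

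Singular arcs and the semidefinite averaged case are not treated. We have not evaluated $\eps_0$ or $R$ numerically, so no claim is made about the two trajectories computed in \cite{Chen}. We also do not know whether optimality can actually fail for the Kepler problem when Condition \ref{C:3} holds and $d<C\eps^2$.

\begin{thebibliography}{99}
\bibitem{Chen} Z. Chen, Optimality conditions applied to free-time multi-burn optimal orbital transfers, arXiv:1606.02190 (2016).
\bibitem{NS} J. Noble and H. Sch\"attler, Sufficient conditions for relative minima of broken extremals in optimal control theory, J. Math. Anal. Appl. 269 (2002).
\bibitem{CCC} Z. Chen, J.-B. Caillau and Y. Chitour, $L^1$-minimization for mechanical systems, SIAM J. Control Optim. 54 (2016); arXiv:1506.00569.
\bibitem{OL} N. P. Osmolovskii and F. Lempio, Transformation of quadratic forms to perfect squares for broken extremals, Set-Valued Anal. 10 (2002).
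\bibitem{OM} N. P. Osmolovskii and H. Maurer, \emph{Applications to Regular and Bang-Bang Control}, SIAM, 2012.
\bibitem{AM} A. A. Agrachev and M. Motta, Second order optimality conditions for piecewise regular extremals in optimal control, arXiv:2607.10434 (2026).
\bibitem{GE} S. Geffroy and R. Epenoy, Optimal low-thrust transfers with constraints: generalization of averaging techniques, Acta Astronaut. 41 (1997).
\bibitem{BCD} B. Bonnard, J.-B. Caillau and R. Dujol, Averaging and optimal control of elliptic Keplerian orbits with low propulsion, Systems Control Lett. 55 (2006).
\bibitem{BP} A. Bombrun and J.-B. Pomet, The averaged control system of fast oscillating control systems, SIAM J. Control Optim. 51 (2013); arXiv:1112.0983.
\bibitem{LR} N. Lifset and R. P. Russell, Advancing averaged primer vector theory with bang-bang control and eclipsing, arXiv:2505.11660 (2025).
\bibitem{Cha} F. Chaplais, Averaging and deterministic optimal control, SIAM J. Control Optim. 25 (1987).
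\bibitem{GR} V. Gaitsgory and S. Rossomakhine, Averaging and linear programming in some singularly perturbed problems of optimal control, arXiv:1309.3734 (2013).
\bibitem{Hes} M. R. Hestenes, Applications of the theory of quadratic forms in Hilbert space to the calculus of variations, Pacific J. Math. 1 (1951).
\bibitem{CWW} E. Casas, D. Wachsmuth and G. Wachsmuth, Sufficient second-order conditions for bang-bang control problems, SIAM J. Control Optim. 55 (2017).
\end{thebibliography}

\end{document}
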